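# Tight Limits on Performance Guarantees for Pipelined DNN Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a model graph can be split into $k$ pipeline stages when the slowest stage, counting both work and communication, sets the throughput. Archer, Fahrbach, Liu, and Prabhu showed that this problem is NP-hard and has no FPTAS unless P = NP. We determine its approximation threshold for every fixed $k\ge 2$. Running the whole model on one processor is a $k$-approximation, and no polynomial-time algorithm achieves ratio $k-\varepsilon$ unless P = NP. This holds for two-layer graphs of bounded degree with unit weights. Likewise, unless NP = coNP, no efficiently checkable lower bound has a better constant worst-case ratio than total work divided by $k$. These results build on the recent inapproximability of carving-width. When $k$ is part of the input, a separate argument from the PCP theorem rules out ratio $n^{c/\log\log n}$ under the Exponential Time Hypothesis.

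## 1 Introduction

Large machine learning models are often served by a chain of accelerators. Each device runs one part of the model and forwards intermediate tensors to later devices. The chain finishes one batch in the time taken by its slowest device, so a compiler must balance the work while keeping transfers small.

Archer et al. [1] formalized this task as the *max-throughput partitioning problem* (MTPP). They gave a partitioning heuristic and a family of mixed-integer programming (MIP) lower bounds, and found that the two nearly meet on production models with up to 16 stages. Their hardness theorem [1, Theorem 3.1] states that MTPP is NP-hard for $k=2$ and has no fully polynomial-time approximation scheme (FPTAS) unless P = NP. Its proof uses graphs without edges, which admit a $(1+\varepsilon)$-approximation for every fixed $\varepsilon$ [7]. It therefore leaves open whether MTPP can always be solved to within one percent.

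### 1.1 What can a compiler promise?

Consider a model with 160 ms of total work and a pipeline of 16 devices. Two facts come for free. One device can run the model in 160 ms, and no partition beats 10 ms. A compiler writer would like a routine that always narrows this interval, by finding either a better partition or a better lower bound.

We show that neither end can be moved appreciably in the worst case. Even when a 10.1 ms partition is promised, no efficient algorithm always reaches 159 ms. And when the optimum is close to 160 ms, there need not be a short proof that it exceeds 10.1 ms.

### 1.2 Contributions and techniques

1. For every fixed $k\ge2$, the best constant approximation ratio for MTPP is exactly $k$, unless P = NP (Theorem 3.1). This remains true if the algorithm may use any fixed number of extra stages. The reduction takes a product of a graph along a set of terminals. One roughly balanced cut then yields $k$ almost equal stages, while any nontrivial pipeline reveals a cut of the original graph.

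2. The same threshold holds for lower-bound certificates, unless NP = coNP (Theorem 3.2). This covers polynomial-size linear programs and polynomial-size branch-and-bound proofs for any MIP formulation.

3. When $k$ is part of the input, MTPP is hard to approximate within an almost polynomial factor (Theorem 4.1). The key step turns a gap in the length of a sequential schedule into a gap in bottleneck cost.

The first two results use a theorem of Bonnet [4], which rests on OpenAI's hardness result for uniform sparsest cut [12]. Both are recent preprints, and we use Bonnet's theorem as a black box. The third result depends on neither.

## 2 Preliminaries

### 2.1 Computation graphs

A computation graph is a directed acyclic graph (DAG) $G=(V,E)$ whose $n$ nodes are called *ops*. Op $v$ takes time $\mathrm{work}(v)\ge0$. It produces one tensor of size $\mathrm{size}(v)\ge 0$, which all its out-neighbors consume. Given a bandwidth $B>0$ and disjoint sets $S,T\subseteq V$, let
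$$\mathrm{io}(S,T)=\frac1B\sum_{\substack{v\in S\\ v\text{ has a consumer in }T}}\mathrm{size}(v).$$

We call $G$ *elementary* if it has the following three properties:

- Every op has unit work and unit output size.
- Every op is a source or a sink.
- Every op has at most two consumers and at most four inputs.

### 2.2 Problem statement

The cost of a block $S\subseteq V$ is
$$f(S)=\mathrm{io}(V\setminus S,S)+\sum_{v\in S}\mathrm{work}(v)+\mathrm{io}(S,V\setminus S).$$
A *$k$-stage pipeline* is a partition of $V$ into blocks $P_1,\dots,P_k$, possibly empty, such that no edge leads to an earlier block. Its *bottleneck* is $\max_i f(P_i)$.

**Definition 2.1** ([1]). Given $G$, $B$, and $k$, MTPP asks for a $k$-stage pipeline with the least bottleneck. We write $\mathrm{OPT}_k$ for this value.

Let $W$ be the total work. Some block receives at least $W/k$ of it, and a single block needs no communication. Hence
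$$W/k\le \mathrm{OPT}_k\le W. \tag{1}$$
So the one-block pipeline and the lower bound $W/k$ are both within a factor $k$ of optimal.

**Remark 2.2.** As in the MIP formulations of [1, Section 3], we omit the cost of overflowing fast memory. Our hardness results extend to the model with that cost, by making the memory large. The upper bound in (1) is specific to the model without it.

Logarithms are base 2, and $[k]=\{1,\dots,k\}$.

## 3 A fixed number of stages

We first show that neither inequality in (1) can be improved efficiently. The proofs for this section are in Appendix A.

**Theorem 3.1.** Fix integers $k'\ge k\ge2$ and a rational $\delta\in(0,1)$. Unless P = NP, no polynomial-time algorithm does the following: given an elementary graph and a bandwidth with $\mathrm{OPT}_k\le(1+\delta)W/k$, find a $k'$-stage pipeline with bottleneck at most $(1-\delta)W$.

In particular, for every fixed $k\ge2$ and $\varepsilon>0$, MTPP has no polynomial-time $(k-\varepsilon)$-approximation unless P = NP.

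The `SliceGraph` algorithm of [1] cuts a given topological order optimally, and a bad order can cost it a factor of $k$ [1, Appendix B]. By Theorem 3.1, no polynomial-time rule for choosing orders lowers this constant.

Next we turn to lower bounds. A *certificate system* is a polynomial-time verifier that reads an instance, a rational $t$, and a string, and accepts only if $t\le\mathrm{OPT}_k$. It has *ratio* $\rho$ if every instance has an accepted pair $(t,\text{string})$ of polynomial length with $t\ge\mathrm{OPT}_k/\rho$. The time needed to find the pair is unrestricted.

**Theorem 3.2.** For every fixed $k\ge2$ and $\varepsilon>0$, no certificate system has ratio $k-\varepsilon$, even on elementary graphs, unless NP = coNP.

### 3.1 From balanced cuts to pipelines

Let $H$ be a cubic undirected graph, and let $X\subseteq V(H)$ with $|X|\ge2$. For $U\subseteq V(H)$, let $\mu(U)=|U\cap X|/|X|$, and let $\mathrm{cut}(U)$ count the edges of $H$ with exactly one end in $U$. We call $U$ a *$(\gamma,b)$-separator of $X$* if
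$$\gamma\le\mu(U)\le1-\gamma\qquad\text{and}\qquad\mathrm{cut}(U)\le b.$$

**Lemma 3.3.** Fix $k'\ge k\ge2$ and a rational $\delta\in(0,1)$. There are constants $\gamma\in(0,1/2]$ and $C\ge1$ with the following property. Given $H$, $X$, and an integer $1\le a\le|E(H)|$, we can build in polynomial time an elementary graph $G(H,X,a)$ with $n$ ops, and a bandwidth, such that:

1. If $X$ has a $(1/3,a)$-separator, then $\mathrm{OPT}_k\le(1+\delta)n/k$.
2. From any $k'$-stage pipeline with bottleneck at most $(1-\delta)n$, we can compute a $(\gamma,Ca)$-separator of $X$ in polynomial time.

The construction places a copy of $H$ along every axis-parallel line of $X^R$, for a constant $R$. A separator divides $X^R$ into $2^R$ small cells, which can be packed evenly into $k$ stages. Conversely, a stage holding a nontrivial share of $X^R$ must hold a nontrivial share of many lines. To keep all weights equal to one, we represent each point of $X^R$ by a large grid.

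### 3.2 From carving-width to balanced cuts

A *carving* of $H$ splits $V(H)$ into two nonempty parts and continues recursively until only singletons remain. Its width is the largest value of $\mathrm{cut}(S)$ over all sets $S$ that appear. The *carving-width* $\mathrm{cw}(H)$ is the least width of a carving [18].

**Theorem 3.4** (Bonnet [4]). For every fixed $r>1$, it is NP-hard to approximate the carving-width of cubic bipartite graphs within a factor of $r$.

We use only the following consequence: 3SAT can be decided in polynomial time given a subroutine that returns, for any cubic $H$, a carving of width at most $r\cdot\mathrm{cw}(H)$.

The link to separators is the classical recursion of Robertson and Seymour [17], used for edge cuts by Khuller, Raghavachari, and Young [10]. We need it in the following form.

**Lemma 3.5.** Let $H$ be cubic, and let $a\ge1$, $\gamma\in(0,1/2]$, $C\ge1$, and $r=3C/\gamma+9$.

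1. If $\mathrm{cw}(H)\le a$, then every $X$ with $|X|\ge2$ has a $(1/3,a)$-separator.
2. There is a polynomial-time procedure that requests $(\gamma,Ca)$-separators of sets $X$ with $|X|\ge2$. If all its requests are met, it returns a carving of width at most $ra$.

## 4 A growing number of stages

Theorem 3.1 says nothing quantitative about the ratio as a function of $n$. We now use deep graphs to obtain such a bound. A *$\rho$-relaxed algorithm* returns a pipeline with at most $\rho k$ stages and bottleneck at most $\rho\cdot\mathrm{OPT}_k$. Every $\rho$-approximation algorithm is $\rho$-relaxed. The proofs for this section are in Appendix B.

**Theorem 4.1.** Let $k$ be part of the input, let $B=1$, and let all work values and output sizes lie in $\{0,1\}$. There is no polynomial-time $\rho$-relaxed algorithm in any of the following cases:

1. $\rho\geq 1$ is a constant, and $\mathrm P\ne\mathrm{NP}$.
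2. $\rho=2^{(\log n)^{1-\varepsilon}}$ for a fixed $\varepsilon\in(0,1)$, and NP is not contained in quasi-polynomial time.
3. $\rho=n^{c/\log\log n}$ for a suitable $c=c(\theta)>0$, where $\theta>0$ is such that 3SAT instances of length $N$ cannot be solved in time $2^{O(N^\theta)}$.

The Exponential Time Hypothesis (ETH) implies the third assumption with $\theta=1/4$.

### 4.1 Executing colored graphs

Let $D$ be a nonempty DAG with colored nodes. A word $w$ over the colors *executes* $D$ if there is a map $\phi$ from nodes to positions such that $w_{\phi(v)}$ is the color of $v$, and $\phi(u)<\phi(v)$ for every edge $(u,v)$. Several nodes may share a position. Let $\mathrm{len}(D)$ be the length of a shortest such word.

The product $D\circ D'$ has a node $(v,x)$ for each $v\in V(D)$ and $x\in V(D')$, colored by the pair of their colors. It has two kinds of edges:

- $(v,x)\to(v,y)$ for each node $v$ of $D$ and each edge $(x,y)$ of $D'$;
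- $(u,x)\to(v,y)$ for each edge $(u,v)$ of $D$ and all nodes $x,y$ of $D'$.

The next two lemmas follow the self-improvement method for supersequences and class sequencing [9, 19, 5]. We include proofs because we need the instance sizes.

**Lemma 4.2.** Let $\psi$ have $m$ clauses of three literals each, and let $s$ be the largest number of clauses that can be satisfied together. In polynomial time we can build a colored DAG $D$ with at most $18m^2$ nodes and $\mathrm{len}(D)=6m-s$.

**Lemma 4.3.** $\mathrm{len}(D\circ D')=\mathrm{len}(D)\cdot\mathrm{len}(D')$.

### 4.2 From word length to bottleneck cost

We represent each color by a tensor that all ops of that color consume, so a stage pays for every color it contains. This alone is not enough. A stage holding two colors could run an arbitrarily long alternating path, and so replace many letters of the word. We prevent this by stretching each node into a path with more colors than a stage can afford.

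Let $\Pi_p$ be the path $1\to2\to\dots\to p$ in which node $i$ has color $i$. The computation graph $G_p(D)$ consists of:

- the nodes and edges of $D\circ\Pi_p$, with zero work and zero output size;
- for each color $c$ used in $D\circ\Pi_p$, a source $s_c$ with unit work and unit output size, which feeds every node of color $c$.

The bandwidth is $B=1$.

**Lemma 4.4.** The graph $G_p(D)$ has the following properties.

1. If $k\ge p\cdot\mathrm{len}(D)$, then $\mathrm{OPT}_k\le2$.
2. Every $k'$-stage pipeline with bottleneck $\alpha<p$ satisfies $2\alpha k'\ge p\cdot\mathrm{len}(D)$.

## 5 Related work

**Acyclic partitioning.** The only earlier hardness result we know for MTPP itself is [1, Theorem 3.1]. Moreira, Popp, and Schulz [11] rule out every finite ratio for perfectly balanced acyclic partitioning. Under ETH, Papp, Anegg, and Yzelman [13] and Pasadakis et al. [14] prove almost polynomial hardness for balanced hypergraph partitioning and acyclic bipartitioning, respectively. All three works treat balance as a hard constraint and minimize the cut. Their bounds do not directly apply to MTPP, where a $\rho$-approximation may overload a stage by a factor of $\rho$.

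**Undirected cuts.** Bansal et al. [3] give a bicriteria $O(\sqrt{\log n\log k})$-approximation for min-max partitioning of undirected graphs. Theorem 4.1 rules out a comparable guarantee for MTPP. Raghavendra, Steurer, and Tulsiani [15] obtained arbitrary constant gaps for balanced separators from the Small-Set Expansion Hypothesis. OpenAI [12] proved NP-hardness of every constant factor for uniform sparsest cut, and Bonnet [4] carried this over to minimum bisection and width parameters. Rashkovits [16] extracts from [12] a balanced-cut promise problem similar to the one in Lemma 3.3. The computational hardness in Section 3 comes from [4, 12]. Our contribution there is the conversion to the exact threshold $k$, for both algorithms and certificates. Analyzing a cut in a product graph one coordinate at a time is a standard technique [8].

**Sequencing.** Jiang and Li [9] used products to prove hardness for shortest common supersequences. Tovey [19] ruled out constant ratios for precedence-constrained class sequencing, and Correa, Fiorini, and Stier-Moses [5] gave a shorter proof. These problems run one color at a time and count the steps. Lemma 4.4 supplies the passage to a prescribed number of stages, each of which may hold many colors.

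## Conclusion

For each fixed number of stages, the trivial factor $k$ is the best constant guarantee for MTPP, both for finding pipelines and for certifying lower bounds. The small gaps measured in [1] therefore cannot be promised for all graphs, and bounded degree or uniform weights do not explain them. It would be useful to identify a property of real models that does. It also remains open whether ratio $n^{c}$ is hard for some constant $c>0$ when $k$ is part of the input.

## A Deferred analysis for Section 3

### A.1 Proof of Lemma 3.3

Let $R$ be the least integer with $(2/3)^R\le\delta/(3k)$, and set
$$\beta=\min\{\delta,1/k'\},\qquad \gamma=\frac{\beta}{8R},\qquad C=\frac{9Rk}{4\gamma\delta}.$$

**The product graph.** The vertices of $J$ are the tuples in $V(H)^R$ with at most one coordinate outside $X$. Tuples in $X^R$ are called *terminals*. A *line* is obtained by fixing all coordinates but one to values in $X$ and letting the remaining coordinate range over $V(H)$. There are $\Lambda=R|X|^{R-1}$ lines.

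Place a copy of $H$ on each line, and let $E(J)$ be the union of these copies. Two lines share at most one vertex, so the copies are edge-disjoint. Terminals have degree $3R$, and all other vertices have degree 3.

Let $n_0$ be the number of nonterminal vertices of $J$ plus the number of edges of $J$. Let $s_0=3k\Lambda a/\delta$. Let $d$ be the least integer satisfying
$$d>\max\{3R,s_0\}\qquad\text{and}\qquad d^2\ge \frac{3k(4s_0^2+n_0)}{\beta}.$$

**The computation graph.** Form $J^+$ by replacing each terminal with a $d\times d$ grid and attaching its $3R$ edges to distinct vertices in the first row. The maximum degree of $J^+$ is at most four.

The graph $G(H,X,a)$ has one op for each vertex of $J^+$ and one for each edge. The op for an edge feeds the ops for its two endpoints. All work values and output sizes are one, so the graph is elementary.

Each grid contributes $g=d^2+2d(d-1)$ ops, so $n=g|X|^R+n_0$. Set the bandwidth to $B=s_0/n$. Since $R$ is constant, the construction takes polynomial time. Since $n\ge d^2$,
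$$4s_0^2+n_0\le\frac{\beta n}{3k}. \tag{2}$$

**Part 1.** Let $U$ be a $(1/3,a)$-separator of $X$. The *pattern* of a vertex $z$ of $J$ is the vector $(\mathbf 1[z_i\in U])_{i\in[R]}$. The *mass* of a pattern is the fraction of terminals that have it. Every mass is at most $(2/3)^R$.

Assign the patterns one at a time to whichever of the $k$ stages currently has the least mass. Each stage ends with mass at most $1/k+(2/3)^R$. Place each nonterminal vertex, and all grid vertices of each terminal, in the stage of its pattern. Place each edge op in the earlier of the stages of its endpoints. The result is a $k$-stage pipeline.

A tensor leaves its stage only if it comes from an edge of $J$ whose endpoints have different patterns. Each line has at most $a$ such edges, and a stage pays for each tensor at most once. Every stage therefore costs at most
$$\left(\frac1k+(2/3)^R\right)n+n_0+\frac{\Lambda a}{B}\;\le\;\frac nk+3\cdot\frac{\delta n}{3k}\;=\;\frac{(1+\delta)n}{k}.$$
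Here we used the choice of $R$, inequality (2), and the definition of $B$.

**Part 2.** Let $S$ be a stage with the most ops. Then $n/k'\le|S|\le f(S)\le(1-\delta)n$, so
$$\beta n\le|S|\le(1-\beta)n. \tag{3}$$

Call an edge $e=\{u,v\}$ of $J^+$ *split* if $S$ contains some but not all of the three ops $e,u,v$. The stage pays $1/B$ for each split edge, as an output if $e\in S$ and as an input otherwise. Hence there are at most $Bn=s_0$ split edges.

*Rounding the grids.* Suppose the grid of terminal $z$ contains $s_z$ split edges. Call a row or column *clean* if it contains none. Since $s_z<d$, there is at least one clean row and one clean column. Every clean row meets every clean column, so all their vertices lie on the same side of $S$. Set $F(z)=1$ if they lie in $S$, and $F(z)=0$ otherwise.

A grid vertex on the opposite side lies in an unclean row and an unclean column, so there are at most $s_z^2$ such vertices. A grid edge whose op is on the opposite side is either split or joins two such vertices. There are at most $s_z+2s_z^2$ of these edges. Thus at most $4s_z^2$ ops of this grid disagree with $F(z)$, and at most $4s_0^2$ ops disagree over all grids.

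Let $\bar F$ be the mean of $F$ on $X^R$. The $n_0$ ops outside the grids contribute between $0$ and $n_0$ to each of $|S|$ and $\bar Fn$. Therefore
$$\big||S|-\bar Fn\big|\le4s_0^2+n_0\le\beta n/2.$$
By (3), $\bar F\in[\beta/2,1-\beta/2]$. Under the uniform distribution on $X^R$, this gives
$$\mathrm{Var}(F)=\bar F(1-\bar F)\ge\beta/4. \tag{4}$$

Extend $F$ to the nonterminal vertices of $J$ as the indicator of $S$. If $F$ differs on the endpoints of an edge of $J$, then either the corresponding edge of $J^+$ is split, or one endpoint is a terminal $z$ with $s_z\ge1$. Terminals have degree $3R$, so $F$ cuts at most $3Rs_0$ edges of $J$.

*Choosing a line.* On each line $\lambda$, the function $F$ is the indicator of a set $U_\lambda\subseteq V(H)$. The copies of $H$ are edge-disjoint, so a uniformly random line satisfies
$$\mathbb E_\lambda[\mathrm{cut}(U_\lambda)]\le\frac{3Rs_0}{\Lambda}=\frac{9Rka}{\delta}. \tag{5}$$

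Let $v_\lambda=\mu(U_\lambda)(1-\mu(U_\lambda))$. The Efron–Stein inequality [6] states that a function of independent coordinates satisfies $\mathrm{Var}(F)\le\sum_i\mathbb E[\mathrm{Var}_i(F)]$, where $\mathrm{Var}_i$ is the variance over coordinate $i$ with the others fixed. Here the right side equals $R\cdot\mathbb E_\lambda[v_\lambda]$. By (4), $\mathbb E_\lambda[v_\lambda]\ge2\gamma$.

Since $v_\lambda\le1/4$ always, at least a $4\gamma$ fraction of the lines have $v_\lambda\ge\gamma$. Each of these lines has $\gamma\le\mu(U_\lambda)\le1-\gamma$. By (5), one of them also has
$$\mathrm{cut}(U_\lambda)\le\frac{9Rka}{4\gamma\delta}=Ca.$$
We find it by checking all $\Lambda$ lines. ∎

### A.2 Proof of Lemma 3.5

**Part 1.** Take a carving of width at most $a$. Start at $V(H)$ and repeatedly move to the part with the larger value of $\mu$. Stop at the first set $U$ with $\mu(U)\le2/3$. Such a set exists because singletons have $\mu\le1/2$. Its parent has $\mu>2/3$, so $\mu(U)>1/3$. Also $\mathrm{cut}(U)\le a$.

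**Part 2.** Let $L=Ca/\gamma\ge2$. Write $\partial S$ for the set of vertices of $S$ with a neighbor outside $S$. Starting from $V(H)$, we split sets while maintaining $|\partial S|\le L+3$. Consider a set $S$ with $|S|\ge2$.

If $|\partial S|\le L$, split off any one vertex $v$. Then $|\partial\{v\}|\le 1$ and $|\partial(S\setminus\{v\})|\le L+3$.

Otherwise, request a $(\gamma,Ca)$-separator $U$ of $X=\partial S$, and split $S$ into $S\cap U$ and $S\setminus U$. Both parts meet $X$, so both are nonempty. A vertex of $\partial(S\cap U)$ either lies in $X\cap U$ or is the end in $U$ of an edge leaving $U$. Since $|X|>L$,
$$|\partial(S\cap U)|\le(1-\gamma)|X|+Ca\le|X|\le L+3.$$
The same bound holds for $S\setminus U$.

After $|V(H)|-1$ splits we have a carving. Its width is at most $3(L+3)\le ra$. ∎

### A.3 Proof of Theorem 3.1

Suppose such an algorithm exists. Take $\gamma$ and $C$ from Lemma 3.3, and let $r=3C/\gamma+9$.

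Given a cubic graph $H$, run the procedure of Lemma 3.5 for $a=1,2,\dots,|E(H)|$ in turn. To answer a request $X$, run the algorithm on $G(H,X,a)$ for its polynomial time bound. Here $W=n$. If it returns a $k'$-stage pipeline with bottleneck at most $(1-\delta)n$, then Lemma 3.3(2) supplies the requested separator. If not, move on to the next value of $a$.

When $a=\mathrm{cw}(H)$, Lemmas 3.5(1) and 3.3(1) show that every instance satisfies the promise, so every request is met. The first successful value therefore has $a\le\mathrm{cw}(H)$, and it yields a carving of width at most $r\cdot\mathrm{cw}(H)$. Since $r$ is constant, Theorem 3.4 gives P = NP.

For the last claim, we may assume that $\varepsilon\in(0,1)$ is rational. Set $\delta=\varepsilon/(2k)$. Then
$$(k-\varepsilon)\,\frac{1+\delta}{k}=(1-2\delta)(1+\delta)\le1-\delta, \tag{6}$$
so a $(k-\varepsilon)$-approximation would perform the task just ruled out. ∎

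### A.4 Proof of Theorem 3.2

Suppose a certificate system has ratio $k-\varepsilon$, with $\varepsilon\in(0,1)$ rational. Set $k'=k$ and $\delta=\varepsilon/(2k)$, and take $\gamma$, $C$, and $r$ as above. Consider the following nondeterministic polynomial-time procedure on a cubic graph $H$:

1. Guess an integer $0\le a\le|E(H)|$ and a carving of width at most $r(a+1)$.
2. If $a\ge1$, guess a set $X$ with $|X|\ge2$ and an accepted certificate for some $t>(1+\delta)n/k$ on $G(H,X,a)$.
3. Verify the guesses. Output the carving if they are valid, and abort otherwise.

*Every output is an $r$-approximation.* We claim that $\mathrm{cw}(H)\ge a+1$ on any branch that does not abort. For $a=0$ this holds because $H$ has an edge. For $a\ge1$, the inequality $\mathrm{cw}(H)\le a$ would give $\mathrm{OPT}_k\le(1+\delta)n/k<t$ by Lemmas 3.5(1) and 3.3(1), and the verifier would reject.

*Some branch has an output.* Let $a\geq 0$ be the largest integer with $ra<\mathrm{cw}(H)$. An optimal carving has width at most $r(a+1)$. If $a\ge1$, then some $X$ with $|X|\ge2$ has no $(\gamma,Ca)$-separator, since otherwise Lemma 3.5(2) would give $\mathrm{cw}(H)\le ra$. For this $X$, Lemma 3.3(2) gives $\mathrm{OPT}_k>(1-\delta)n$. By (6), the system certifies a value
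$$t>\frac{(1-\delta)n}{k-\varepsilon}\ge\frac{(1+\delta)n}{k}.$$

Now run the 3SAT algorithm from Theorem 3.4 with this procedure as its subroutine. At least one branch finishes without aborting, and every such branch gives the correct answer. Accepting when that answer is "unsatisfiable" places the complement of 3SAT in NP. Hence NP = coNP. ∎

## B Deferred analysis for Section 4

### B.1 Proof of Lemma 4.2

Let $K$ be the graph on the $3m$ literal occurrences in which two occurrences are adjacent if they share a clause or are complementary. It has no isolated vertices, and its independence number is $s$.

The colors of $D$ are the vertices of $K$. For each ordered pair $(u,v)$ of adjacent vertices, create two new nodes colored $u$ and $v$, with an edge from the first to the second. There are $4|E(K)|\le18m^2$ nodes.

A word that executes $D$ contains every color. Adjacent colors must appear in both orders, so the colors that appear exactly once form an independent set. The length is therefore at least $2\cdot3m-s$.

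Conversely, let $I$ be a maximum independent set. List the colors outside $I$, then those in $I$, then those outside $I$ again. This word executes $D$ and has length $6m-s$. ∎

### B.2 Proof of Lemma 4.3

Let $h=\mathrm{len}(D')$, and let $b_1\cdots b_h$ execute $D'$. In a shortest word for $D$, replace each letter $c$ by $(c,b_1)\cdots(c,b_h)$. The result executes $D\circ D'$, which proves the upper bound.

For the lower bound, let $w$ execute $D\circ D'$ through a map $\phi$. For each color $c$ of $D$, consider the positions whose letter has first coordinate $c$, and mark every $h$-th one. At most $|w|/h$ positions are marked in total.

Let $v$ be a node of $D$ with color $c$, and let $T_v$ be the smallest interval containing all positions $\phi(v,x)$. The second coordinates at these positions form a word that executes $D'$. So $T_v$ contains at least $h$ letters with first coordinate $c$. They are consecutive among all such letters, so one of them is marked. Send $v$ to that position.

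If $(u,v)$ is an edge of $D$, then $T_u$ ends before $T_v$ begins. Thus the first coordinates of the marked letters form a word that executes $D$, and $\mathrm{len}(D)\le|w|/h$. ∎

### B.3 Proof of Lemma 4.4

By Lemma 4.3, $\mathrm{len}(D\circ\Pi_p)=p\cdot\mathrm{len}(D)$.

**Part 1.** Take a shortest word for $D\circ\Pi_p$, and place each node in the stage given by its position. Place $s_c$ in the first stage that contains a node of color $c$. No edge leads backward. Each nonempty stage contains nodes of one color $c$, and possibly $s_c$. It pays at most one unit of work and one unit of communication.

**Part 2.** Write $b(\cdot)$ for the stage index, which is nondecreasing along edges. Fix a stage $S$. For each color $c$ present in $S$, the stage pays at least one unit, as work if $s_c\in S$ and as input otherwise. So $S$ contains at most $\alpha$ colors. List them in a word $\sigma$, sorted by second coordinate. We claim that $\sigma\sigma$ executes the part of $D\circ\Pi_p$ inside $S$.

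For a node $v$ of $D$, let $I_v=\{i\in[p]:(v,i)\in S\}$. This set is an interval because $b(v,i)$ is nondecreasing in $i$. It is not all of $[p]$ because $\alpha<p$. Map the nodes $(v,i)\in S$ to the first copy of $\sigma$ if $1\notin I_v$, and to the second copy if $1\in I_v$.

An edge $(v,i)\to(v,i+1)$ inside $S$ is respected, since both ends use the same copy and $\sigma$ is sorted. Any other edge inside $S$ has the form $(u,i)\to(v,j)$ with $(u,v)\in E(D)$. In that case
$$b(u,i)\le b(u,p)\le b(v,1)\le b(v,j)=b(u,i),$$
so $p\in I_u$ and $1\in I_v$. Since $I_u$ is a proper subinterval of $[p]$, we have $1\notin I_u$. The edge therefore runs from the first copy of $\sigma$ to the second, which proves the claim.

Concatenating these words in stage order gives a word of length at most $2\alpha k'$ that executes $D\circ\Pi_p$. ∎

### B.4 Proof of Theorem 4.1

By the PCP theorem [2], there is a constant $\eta\in(0,1)$ and a polynomial-time map with the following property. It sends a 3SAT instance of length $N$ to a formula $\psi$ with $m$ clauses of three literals each. If the instance is satisfiable, so is $\psi$. Otherwise, no assignment satisfies more than $(1-\eta)m$ clauses of $\psi$.

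Let $D$ be the graph from Lemma 4.2. Define $D_1=D$ and $D_{t+1}=D_t\circ D$. For an integer $t\ge1$ chosen below, set
$$p=2^t,\qquad k=p\,(5m)^t,\qquad \Gamma=(1+\eta/5)^t\le p,$$
and construct $G_p(D_t)$. Its number of ops satisfies $2^t\le n\le2(36m^2)^t$. Thus
$$t\le\log n=O(t\log N), \tag{7}$$
and the construction takes time $2^{O(t\log N)}$.

Lemmas 4.2–4.4 give the following gap:

- If the instance is satisfiable, then $p\cdot\mathrm{len}(D_t)=k$, so $\mathrm{OPT}_k\le2$.
- Otherwise $p\cdot\mathrm{len}(D_t)\ge\Gamma k$, so no pipeline with $k'$ stages and bottleneck $\alpha$ satisfies
$$\alpha<p\qquad\text{and}\qquad 2\alpha k'<\Gamma k. \tag{8}$$

Suppose that $4\rho^2<\Gamma$. In the satisfiable case, a $\rho$-relaxed algorithm returns a pipeline with $\alpha\le2\rho<p$ and $2\alpha k'\le4\rho^2k<\Gamma k$. Testing (8) on its output therefore decides 3SAT in time $2^{O(t\log N)}$.

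It remains to choose $t$ so that $4\rho^2<\Gamma$ for all large $N$. Note that $\log\Gamma$ is a positive constant times $t$.

1. If $\rho$ is constant, a sufficiently large constant $t$ works. The running time is polynomial.

2. If $\rho=2^{(\log n)^{1-\varepsilon}}$, take $t=\lceil(\log N)^{1/\varepsilon}\rceil$. By (7), $\log n=O(t^{1+\varepsilon})$, so $\log\rho=O(t^{1-\varepsilon^2})=o(t)$. The running time is quasi-polynomial.

3. If $\rho=n^{c/\log\log n}$, take $t=\lceil N^{\theta/2}\rceil$. By (7), $\log\log n\ge(\theta/2)\log N$, so $\log\rho=O(ct/\theta)$. This suffices when $c$ is a small enough multiple of $\theta$. The running time is $2^{O(N^\theta)}$.

Each case contradicts the corresponding assumption. ∎
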